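# A Short Proof of Finite-Time Convergence for a Distributed Attitude Observer under a Sharp Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained convergence proof for the distributed attitude observer of Gui and de Ruiter. The follower graph is fixed and undirected, every follower is reachable from the leader, and the leader's angular velocity and its first two derivatives are continuous and bounded. One trace inequality handles all three network layers, and one Lyapunov function handles the differentiator that drives them. The original theorem admits every positive square-root gain in the differentiator and is false in that generality. Keeping its other hypotheses, we prove finite-time convergence above an explicit threshold for this gain and construct counterexamples for all remaining positive values. Above the threshold, the full-state and attitude-only consensus theorems are also proved directly.

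*Index Terms:* Attitude consensus, distributed observer, finite-time convergence, super-twisting algorithm.

## I. Introduction

In leader-following attitude consensus, a group of spacecraft must track a trajectory that only some of them can measure. A common remedy is to let every follower reconstruct that trajectory from its neighbors' estimates. If the reconstruction becomes exact in finite time, the network problem reduces to tracking by single spacecraft.

Finite-time sliding mode estimators for integrator networks were given in [2], and an asymptotic quaternion observer in [3]. Gui and de Ruiter [1] proposed a cascade that recovers the leader's acceleration, angular velocity and attitude in finite time. Their main result, Theorem 3.1, is proved by a separate escape-time and decay analysis of each layer. It rests on five auxiliary lemmas, three of them quoted. Their consensus theorems also import the results of [4], which use Barbalat's lemma and homogeneous approximation. The recent framework of [5] proves the existence of stabilizing gains for distributed differentiators of a different structure.

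A further issue is the super-twisting differentiator at the head of the cascade. Lemma 2.2 of [1], attributed there to [6], asserts its convergence for every square-root gain $\mu_1>0$, but a lower bound is needed. The worst-case switching of the perturbation goes back to Levant [7]. Necessary and sufficient conditions were obtained in [8] and [9], in the latter by solving the worst-case system completely. Lyapunov proofs under sufficient conditions appear in [10]–[12], and computer-certified ones for specified gains in [13].

This paper proves the observer theorem for $\mu_1>\mu_*$, with $\mu_*$ defined by an elementary integral, and repairs its settling-time estimate. It also shows that the theorem fails for $0<\mu_1\le\mu_*$, so the restriction cannot be weakened. The proof has two ingredients.

1. When the errors are stored as rows of a matrix, the graph acts on the left and the quaternion kinematics acts on the right. A single trace computation then covers all three layers and replaces both quaternion lemmas of [1].
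2. A first integral of the worst-case differentiator, plus a small linear term, decreases at a uniform rate. This covers the whole range $\mu_1>\mu_*$ without solving for trajectories in time, comparing them with majorants, or summing the durations of half-turns.

The quadratic form in the first ingredient is the standard one, also used in [1], and skew-symmetry of the kinematics is already exploited in [3]. The second combines Levant's worst case with the idea of building a Lyapunov function along characteristics [10]. No novelty is claimed for the stability boundary of the differentiator itself. References to statements in [1] concern its arXiv version.

Section II sets up the model and two lemmas. Section III treats the observer, Section IV the consensus laws, and Section V concludes. Appendices A and B contain the entire proof of the main theorem. Appendices C and D add sharpness and consensus.

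## II. Preliminaries

The functions $\operatorname{sgn}^\beta(x)=\operatorname{sgn}(x)|x|^\beta$ and $\operatorname{sat}_\beta(x)=\operatorname{sgn}(x)\min\{|x|^\beta,1\}$ act entrywise. For vectors and matrices, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $\|X\|^2=\langle X,X\rangle$. The all-ones vector is $\mathbf 1_n$.

Quaternions $Q=(\eta,q)\in\mathbb R\times\mathbb R^3$ have product
$$Q\circ Q'=(\eta\eta'-q^Tq',\ \eta q'+\eta'q+q\times q'),$$
identity $\mathbf 1=(1,0)$ and conjugate $Q^*=(\eta,-q)$. The norm is multiplicative. A vector $x\in\mathbb R^3$ is identified with $(0,x)$, and $R(Q)x=Q^*\circ x\circ Q$.

### A. System Equations

Follower $i\in\{1,\dots,n\}$ has a symmetric positive definite inertia $J_i$ and obeys
$$\dot Q_i=\tfrac12Q_i\circ\omega_i,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+u_i,\qquad\|Q_i\|=1. \tag{1}$$
The leader $(Q_0,\omega_0)$ obeys the same kinematics. Put $Q_{i0}=Q_0^*\circ Q_i$, $\bar\omega_i=R(Q_{i0})\omega_0$ and $\omega_{i0}=\omega_i-\bar\omega_i$. Differentiation gives
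$$\dot Q_{i0}=\tfrac12Q_{i0}\circ\omega_{i0},\qquad J_i\dot\omega_{i0}=\Xi_i\omega_{i0}-u_{fi}+u_i. \tag{2}$$
Here $u_{fi}=J_iR(Q_{i0})\dot\omega_0+\bar\omega_i\times J_i\bar\omega_i$. The matrix $\Xi_i=(J_i\omega_i)^\times-\bar\omega_i^\times J_i-J_i\bar\omega_i^\times$, where $x^\times y=x\times y$, is skew-symmetric.

### B. Communication Graph

The followers communicate with constant weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Set $a_{i0}=1$ if follower $i$ measures the leader and $a_{i0}=0$ otherwise. Let $A_0=\operatorname{diag}(a_{i0})$ and $H=L+A_0$. The assumptions are those of [1].

**Assumption 2.1.** Every follower is joined to the leader by a path.

**Assumption 2.2.** The function $\omega_0$ is $C^2$, and the entries of $\omega_0,\dot\omega_0,\ddot\omega_0$ are bounded in modulus by $\gamma_1,\gamma_2,\gamma_3$, respectively.

By Assumption 2.1, the form $x^THx=\sum_ia_{i0}x_i^2+\sum_{1\le i<j}a_{ij}(x_i-x_j)^2$ vanishes only at $x=0$. Let $0<\sigma\le\bar\sigma$ be the extreme eigenvalues of $H$, and put
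$$\|X\|_H=\langle HX,X\rangle^{1/2},\qquad \tau_\beta(r)=\frac{r^{1-\beta}}{(1-\beta)\sigma^{(1+\beta)/2}}.$$

**Lemma 2.1.** Let $\lambda>0$ and $0\le\beta<1$. Suppose that $X(t)\in\mathbb R^{n\times d}$ is locally absolutely continuous and, almost everywhere,
$$\dot X=XS-G+F,\qquad S^T=-S,\qquad\langle HX,G\rangle\ge\lambda\|HX\|^{1+\beta}.$$
Then $\frac d{dt}\|X\|_H\le\|F\|_H$ almost everywhere. If $F=0$ for $t\ge T$, then $X=0$ for $t\ge T+\tau_\beta(\|X(T)\|_H)/\lambda$.

To state the second lemma, let $\mu_2>\gamma_3\ge0$, put $g_\pm=2(\mu_2\pm\gamma_3)$, and define
$$I(k)=\int_0^\infty\Big(\frac{s}{s^2+ks+g_-}-\frac{s}{s^2-ks+g_+}\Big)ds,\qquad0\le k<2\sqrt{g_+}. \tag{3}$$
The integrand is $O(s^{-2})$ at infinity and decreases strictly with $k$. It acquires a double pole as $k\to2\sqrt{g_+}$. Thus $I$ decreases continuously from $\frac12\ln(g_+/g_-)$ to $-\infty$. Let $\mu_*$ be its unique zero, which is positive exactly when $\gamma_3>0$.

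**Lemma 2.2.** If $\mu_2>\gamma_3$ and $\mu_1>\mu_*$, there is a constant $K=K(\mu_1,\mu_2,\gamma_3)$ such that every solution of
$$\dot x_1=x_2-\mu_1\operatorname{sgn}^{1/2}(x_1),\qquad\dot x_2=-\mu_2\operatorname{sgn}(x_1)+f(t),\qquad|f|\le\gamma_3, \tag{4}$$
vanishes for $t\ge K(|x_1(0)|^{1/2}+|x_2(0)|)$.

Both lemmas are proved in Appendix A. In differential equations, $\operatorname{sgn}(0)$ may take any value in $[-1,1]$. For the systems considered here this gives the Filippov solutions, which exist locally and can be continued while they remain bounded [14].

## III. Distributed Finite-Time Observer Analysis

With $(P_0,v_0)=(Q_0,\omega_0)$, the observer of [1] is
$$\begin{aligned}
\dot P_i&=\tfrac12P_i\circ v_i-\lambda_1\operatorname{sgn}^{\beta_1}\Big(\sum_{j=0}^na_{ij}(P_i-P_j)\Big),\\
\dot v_i&=z_i-\lambda_2\operatorname{sgn}^{\beta_2}\Big(\sum_{j=0}^na_{ij}(v_i-v_j)\Big),\\
\dot z_i&=-\lambda_3\operatorname{sgn}\Big(a_{i0}(z_i-w_i)+\sum_{j=1}^na_{ij}(z_i-z_j)\Big),\\
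\dot y_i&=w_i-\mu_1a_{i0}\operatorname{sgn}^{1/2}(y_i-\omega_0),\qquad
\dot w_i=-\mu_2a_{i0}\operatorname{sgn}(y_i-\omega_0).
\end{aligned}\tag{5}$$
The initial values of $P_i\in\mathbb R^4$ and $v_i,z_i\in\mathbb R^3$ are arbitrary, and $y_i(0)=w_i(0)=0$. As in [1], we require
$$\lambda_1,\lambda_2>0,\qquad0<\beta_1,\beta_2<1,\qquad\lambda_3,\mu_2>\gamma_3. \tag{6}$$

Let $\tilde P,\tilde v,\tilde z,\tilde w$ be the matrices whose $i$th rows are $P_i-Q_0$, $v_i-\omega_0$, $z_i-\dot\omega_0$ and $w_i-\dot\omega_0$. Since $P_i\circ v_i-Q_0\circ\omega_0=\tilde P_i\circ\omega_0+P_i\circ\tilde v_i$,
$$\dot{\tilde z}=-\lambda_3\operatorname{sgn}(H\tilde z-A_0\tilde w)-\mathbf 1_n\ddot\omega_0^T, \tag{7}$$
$$\dot{\tilde v}=-\lambda_2\operatorname{sgn}^{\beta_2}(H\tilde v)+\tilde z, \tag{8}$$
$$\dot{\tilde P}=\tilde PS-\lambda_1\operatorname{sgn}^{\beta_1}(H\tilde P)+F_p. \tag{9}$$
Here $F_p$ has rows $\frac12P_i\circ\tilde v_i$, and $S(t)$ represents $Q\mapsto\frac12Q\circ\omega_0(t)$ on row vectors. It is skew-symmetric because $\langle Q,Q\circ\omega_0\rangle=0$.

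**Theorem 3.1.** Let Assumptions 2.1 and 2.2 and condition (6) hold, and let $\mu_1>\mu_*$. Every solution of (5) extends to $[0,\infty)$, is bounded, and satisfies
$$(P_i,v_i,z_i)=(Q_0,\omega_0,\dot\omega_0)\qquad\text{for all }i\text{ and all }t\ge T_p,$$
with $T_p$ given by (14). The bounds and $T_p$ are uniform over admissible leaders and bounded sets of initial estimates.

*Proof:* See Appendix B. ∎

The statement in [1] asks only for $\mu_1>0$. The next theorem shows that it is false for each gain excluded above.

**Theorem 3.2.** Let Assumption 2.1 and condition (6) hold, let $\gamma_1,\gamma_2>0$, and let $0<\mu_1\le\mu_*$. There are a leader satisfying Assumption 2.2 and a solution of (5) for which $\tilde z$ does not vanish identically on any half-line.

*Proof:* See Appendix C. ∎

**Remark 3.1.** The condition $\mu_1\ge\sqrt{\mu_2+\gamma_3}$, essentially that of [12], implies $\mu_1>\mu_*$. Indeed, the integrand of (3) is at most
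$$\frac1{s+k}-\frac{s-k/2}{s^2-ks+g_+}-\frac{k/2}{s^2+g_+}.$$
Hence $I(k)\le\ln(\sqrt{g_+}/k)-\pi k/(4\sqrt{g_+})$, which is negative at $k=\sqrt{g_+/2}$. In particular, the gains $\mu_1=3$ and $\mu_2=0.1$ simulated in [1] are covered.

**Remark 3.2.** The settling-time estimate of [1] bounds $\|\tilde z\|_H$ by its initial value, although this norm can grow until the differentiator settles. The constant $b_z$ in (14) accounts for that growth. The decay rates in (14) also have $\sigma$ where [1] has the smaller or equal quantity $\sigma^2/\bar\sigma$.

## IV. Consensus Law Analysis

We now recall the two controllers of [1]. Each follower chooses $k_p,k_d,k_q>0$ and $0<\alpha,\delta<1$, and sets $\nu=(1+\alpha)/2$. For $0<a<1$, let
$$\kappa_a(Q)=\rho^{a-1}q,\qquad\rho=\big\|Q-\|Q\|\mathbf 1\big\|,$$
with value zero at $\rho=0$. This function is continuous because $\|\kappa_a(Q)\|\le\rho^a$. Put $\hat Q_{i0}=P_i^*\circ Q_i$, with scalar part $\hat\eta_{i0}$. Obtain $\hat u_{fi}$ from $u_{fi}$ by replacing $(Q_{i0},\omega_0,\dot\omega_0)$ with $(\hat Q_{i0},v_i,z_i)$.

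### A. Full-State Measurements

With a logic variable $h_i\in\{-1,1\}$, the torque is
$$u_i=\hat u_{fi}-k_p\kappa_\alpha(h_i\hat Q_{i0})-k_d\operatorname{sat}_{\alpha/\nu}\big(\omega_i-R(\hat Q_{i0})v_i\big). \tag{10}$$
The system may flow when $h_i\hat\eta_{i0}\ge-\delta$. It may jump when $h_i\hat\eta_{i0}\le-\delta$, and a jump resets $h_i$ to the sign of $\hat\eta_{i0}$.

### B. Attitude-Only Measurements

Introduce a unit quaternion $\bar Q_{i0}$ and a second logic variable $\tilde h_i$. Let $\tilde Q_{i0}=\bar Q_{i0}^*\circ\hat Q_{i0}$, with scalar part $\tilde\eta_{i0}$, and set
$$\begin{aligned}
u_i&=\hat u_{fi}-k_p\kappa_\alpha(h_i\hat Q_{i0})-k_d\kappa_\alpha(\tilde h_i\tilde Q_{i0}),\\
\dot{\bar Q}_{i0}&=\tfrac12\bar Q_{i0}\circ\big[k_qR^T(\tilde Q_{i0})\kappa_\nu(\tilde h_i\tilde Q_{i0})\big].
\end{aligned}\tag{11}$$
Flow is allowed when $h_i\hat\eta_{i0}$ and $\tilde h_i\tilde\eta_{i0}$ are both at least $-\delta$. A jump is allowed when either is at most $-\delta$. It resets the logic variables so that both products become nonnegative.

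**Theorem 4.1.** Under the hypotheses of Theorem 3.1, every maximal closed-loop solution with (10) or (11) exists for all $t\ge0$, is bounded, and has finitely many jumps. After a finite time, $(Q_{i0},\omega_{i0})=(h_i\mathbf 1,0)$ and, under (11), $\tilde Q_{i0}=\tilde h_i\mathbf 1$. The bounds and the settling time are uniform on bounded sets of initial conditions. From time $T_p$ on, this target set is uniformly Lyapunov stable for the tracking dynamics.

*Proof:* See Appendix D. ∎

## V. Conclusions

Under the graph and leader assumptions of [1], convergence of the observer follows from one trace inequality and one planar Lyapunov function. Within the gain conditions (6), it holds for all admissible leaders exactly when $\mu_1>\mu_*$, provided $\mu_1,\gamma_1,\gamma_2>0$. In that range, both consensus laws converge globally in finite time.

## References

[1] H. Gui and A. H. J. de Ruiter, "Global finite-time attitude consensus of leader-following spacecraft systems based on distributed observers," arXiv:1707.08076; *Automatica*, vol. 91, pp. 225–232, 2018.

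[2] Y. Cao, W. Ren, and Z. Meng, "Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking," *Syst. Control Lett.*, vol. 59, 2010.

[3] H. Cai and J. Huang, "The leader-following attitude control of multiple rigid spacecraft systems," *Automatica*, vol. 50, 2014.

[4] H. Gui and G. Vukovich, "Global finite-time attitude tracking via quaternion feedback," *Syst. Control Lett.*, vol. 97, pp. 176–183, 2016.

[5] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[6] V. Utkin, "On convergence time and disturbance rejection of super-twisting control," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[7] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

[8] R. Seeber and M. Horn, "Necessary and sufficient stability criterion for the super-twisting algorithm," in *Proc. 15th Int. Workshop on Variable Structure Systems*, 2018.

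[9] V. V. Fomichev and A. O. Vysotskii, "Stability criterion and sharp estimates for the 'super-twisting' algorithm," *Differ. Uravn.*, vol. 59, no. 2, pp. 252–256, 2023.

[10] A. Polyakov and A. Poznyak, "Reaching time estimation for 'super-twisting' second order sliding mode controller via Lyapunov function designing," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[11] J. A. Moreno and M. Osorio, "Strict Lyapunov functions for the super-twisting algorithm," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[12] R. Seeber and M. Horn, "Stability proof for a well-established super-twisting parameter setting," *Automatica*, vol. 84, 2017.

[13] M. Zapf, J. A. Moreno, and M. Horn, "Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms," arXiv:2612.02656, 2026.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

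[15] S. P. Bhat and D. S. Bernstein, "Continuous finite-time stabilization of the translational and rotational double integrators," *IEEE Trans. Autom. Control*, vol. 43, 1998.

## Appendix A. Proof of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Put $r=\|X\|_H$. Since $X^THX$ is symmetric, $\langle HX,XS\rangle=\operatorname{tr}(X^THXS)=0$. Also $\|HX\|^2\ge\sigma r^2$. Hence
$$r\dot r=\langle HX,\dot X\rangle\le r\|F\|_H-\lambda\sigma^{(1+\beta)/2}r^{1+\beta}.$$
This gives the first claim, as $\dot r=0$ almost everywhere on $\{r=0\}$. When $F=0$, it says that $\tau_\beta(r)$ decreases at rate at least $\lambda$ while $r>0$, which gives the second. ∎

**Proof of Lemma 2.2.** Fix $k\le\mu_1$ with $\mu_*<k<2\sqrt{g_+}$, and define the positive functions
$$D(s)=s^2+ks+\begin{cases}g_-,&s\ge0,\\ g_+,&s<0,\end{cases}\qquad\Phi(s)=\exp\int_0^s\frac{\xi\,d\xi}{D(\xi)}. \tag{12}$$
Since $s/D(s)=1/s+O(s^{-2})$, the limits $c_\pm=\lim_{s\to\pm\infty}\Phi(s)/|s|$ are finite and positive. Moreover, $\ln(c_+/c_-)=I(k)<0$. We can therefore choose $\varepsilon>0$ such that $c_++\varepsilon\le c_--\varepsilon$ and $\varepsilon|s+\mu_1|\le\Phi(s)$ for all $s$.

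For $x_1\ne0$, put
$$\zeta=|x_1|^{1/2},\qquad s=\frac{x_2\operatorname{sgn}(x_1)}{\zeta}-\mu_1,\qquad U=\zeta\Phi(s)+\varepsilon x_2\operatorname{sgn}(x_1).$$
Then $0\le U\le C(\zeta+|x_2|)$, where $C=2\sup_s\Phi(s)/(1+|s+\mu_1|)$. With $g=2(\mu_2-f\operatorname{sgn}(x_1))\in[g_-,g_+]$, system (4) becomes
$$2\dot\zeta=s,\qquad2\zeta\dot s=-(s^2+\mu_1s+g). \tag{13}$$
Consequently
$$2\dot U=\frac{s\Phi(s)}{D(s)}\big[D(s)-s^2-\mu_1s-g\big]-\varepsilon g\le-\varepsilon g_-,$$
because the bracket is nonpositive for $s>0$ and nonnegative for $s<0$.

Consider any interval $(t_0,t_1)$ on which $(x_1,x_2)\ne0$. The zeros of $x_1$ in it are simple, since $\dot x_1=x_2\ne0$ there. At such a zero, $s$ passes from $-\infty$ to $+\infty$. Thus $U$ passes from $(c_--\varepsilon)|x_2|$ to $(c_++\varepsilon)|x_2|$ and does not increase. Since $U\ge0$, it follows that
$$t_1-t_0\le K\big(|x_1(t_0)|^{1/2}+|x_2(t_0)|\big),\qquad K=\frac{2C}{\varepsilon g_-}.$$
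Taking $t_0=0$ shows that the origin is reached by the stated time. Taking a $t_0$ at which the state is zero shows that the origin cannot be left. ∎

## Appendix B. Proof of Theorem 3.1

*Step 1: convergence.* In the order $(y,w),z,v,P$, each block of (5) is driven only by the leader and earlier blocks, and grows at most linearly in its own state. Hence all solutions extend to $[0,\infty)$.

If $a_{i0}=1$, each component of $(y_i-\omega_0,w_i-\dot\omega_0)$ solves (4). Lemma 2.2 gives $A_0\tilde w=0$ for $t\ge t_r=K(\sqrt{\gamma_1}+\gamma_2)$. From then on, (7) reads $\dot{\tilde z}=-G$ with
$$\langle H\tilde z,G\rangle\ge(\lambda_3-\gamma_3)\sum_{i,j}|(H\tilde z)_{ij}|\ge(\lambda_3-\gamma_3)\|H\tilde z\|.$$
Equations (8) and (9) also have the form required by Lemma 2.1, because $\sum|Y_{ij}|^{1+\beta}\ge\|Y\|^{1+\beta}$ for $0\le\beta<1$.

Apply that lemma three times. First $\tilde z$ vanishes in finite time, which removes the forcing in (8). Then $\tilde v$ vanishes, which removes the forcing $F_p$ in (9). Then $\tilde P$ vanishes.

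*Step 2: the constants.* By Lemma 2.1, each error norm can grow only until the preceding layer has settled. During that time, $\|\tilde z\|_H$, $\|\tilde v\|_H$ and $\|\tilde P\|_H$ grow at rates at most
$$\sqrt{3n\bar\sigma}(\lambda_3+\gamma_3),\qquad\|\tilde z\|_H,\qquad\|F_p\|_H\le\frac{\sqrt{\bar\sigma}}{2\sigma}\|\tilde v\|_H\big(\sqrt\sigma+\|\tilde P\|_H\big),$$
respectively. The last inequality uses $\|P_i\circ\tilde v_i\|\le(1+\|\tilde P\|)\|\tilde v_i\|$. Integration gives the following bounds on the three norms, valid for all $t$, and the corresponding settling times:
$$\begin{aligned}
b_z&=\|\tilde z(0)\|_H+\sqrt{3n\bar\sigma}(\lambda_3+\gamma_3)t_r,&T_z&=t_r+\frac{\tau_0(b_z)}{\lambda_3-\gamma_3},\\
b_v&=\|\tilde v(0)\|_H+b_zT_z,&T_v&=T_z+\frac{\tau_{\beta_2}(b_v)}{\lambda_2},\\
b_p&=\big(\|\tilde P(0)\|_H+\sqrt\sigma\big)e^{\sqrt{\bar\sigma}\,b_vT_v/(2\sigma)}-\sqrt\sigma,\quad&T_p&=T_v+\frac{\tau_{\beta_1}(b_p)}{\lambda_1}.
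\end{aligned}\tag{14}$$
Finally, $(y_i,w_i)$ is zero if $a_{i0}=0$. Otherwise it is uniformly bounded on $[0,t_r]$ by linear growth and equals $(\omega_0,\dot\omega_0)$ afterwards. ∎

## Appendix C. Proof of Theorem 3.2

We construct a persistent oscillation of (4) with continuous $f$, and then a bounded leader that produces it.

*Step 1: one arc.* Let $g:\mathbb R\to[g_-,g_+]$ be piecewise continuous, with $D_g(s)=s^2+\mu_1s+g(s)\ge c(1+s^2)$ for some $c>0$. Define $\Phi_g$ and $c_\pm(g)$ as in Appendix A, using $D_g$. Let $s$ run from $+\infty$ to $-\infty$, and set
$$\zeta=\frac{c_+(g)}{\Phi_g(s)},\qquad dt=-\frac{2\zeta\,ds}{D_g(s)}.$$
Then (13) holds. Thus $(x_1,x_2)=(\zeta^2,\zeta(s+\mu_1))$ solves (4) with $f=\mu_2-g(s)/2$. This arc runs from $(0,1)$ to $(0,-c_+(g)/c_-(g))$ in finite time.

*Step 2: a persistent oscillation.* Let $\bar g$ equal $g_+$ for $s<0$ and a constant $b\in[g_-,g_+]$ for $s\ge0$. It is allowed in Step 1 because $\mu_1<2\sqrt{g_+}$. The quantity $\ln(c_+/c_-)$ equals $I(\mu_1)\ge0$ for $b=g_-$ and is negative for $b=g_+$. Choose $b$ so that it is zero.

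Modify $\bar g$ on $[0,1/N]\cup\{|s|\ge N\}$ to a continuous function with values in $[g_-,g_+]$ that equals $2\mu_2$ for large $|s|$. As $N\to\infty$, the function $s/D_g-s/D_{\bar g}$ tends to zero in $L^1$, so $\Phi_g/\Phi_{\bar g}\to1$ uniformly. Hence the endpoint of the arc, its duration and its integral $\int\zeta\,dt$ converge to those for $\bar g$. Select modifications $g_j$ for which these three errors are at most $2^{-j}$.

System (4) is invariant under $(x_1,x_2,t,f)\mapsto(\pm\ell^2x_1,\pm\ell x_2,\ell t,\pm f)$. Join the arcs of the $g_j$ with signs $(-1)^j$ and scales $\ell_{j+1}=\ell_jc_+(g_j)/c_-(g_j)$. The scales converge to a positive limit with error $O(2^{-j})$. We obtain a bounded solution of (4), and $f$ is continuous because it vanishes near each junction. For some $\theta,\Lambda>0$, the $j$th arc has duration $\theta+O(2^{-j})$ and satisfies
$$\int\operatorname{sgn}^{1/2}(x_1)\,dt=(-1)^j\Lambda+O(2^{-j}).$$

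*Step 3: the leader.* Let $w$ be a primitive of $-\mu_2\operatorname{sgn}(x_1)$. With a suitable integration constant, its value at the start of arc $j$ is $(-1)^j\mu_2\theta/2+O(2^{-j})$. Since $w$ is affine on each arc, its integral over arc $j$ is $O(2^{-j})$. Take a zero of $w$ as the time origin, and put
$$y(t)=\int_0^t\big(w-\mu_1\operatorname{sgn}^{1/2}(x_1)\big)\,dt',\qquad\omega=y-x_1.$$
The preceding estimates show that $y$, $\omega$ and $\dot\omega=w-x_2$ are bounded. Also $\ddot\omega=-f$ is continuous and bounded by $\gamma_3$. Rescaling everything with a small $\ell$ gives $|\omega|\le\gamma_1$ and $|\dot\omega|\le\gamma_2$.

Take $\omega_0=\omega\mathbf 1_3$ and $(y_i,w_i)=(y\mathbf 1_3,w\mathbf 1_3)$ whenever $a_{i0}=1$. Complete these to a solution of (5). If $\tilde z$ vanished on a half-line, (7) would give $\ddot\omega\in\lambda_3\operatorname{sgn}(x_2)$ almost everywhere on it. This is impossible, because $|\ddot\omega|<\lambda_3$ and $x_2\ne0$ near every junction. ∎

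## Appendix D. Proof of Theorem 4.1

The energy and the jump count below come from [4]. The remaining analysis there is replaced by the classical device of adding cross terms to a power of the energy (compare [15]).

*Step 1: the transient.* By Theorem 3.1 the torques are bounded, and (1) gives $\frac d{dt}\|J_i\omega_i\|\le\|u_i\|$. Thus all states are bounded on bounded time intervals, and $\hat\eta_{i0},\tilde\eta_{i0}$ are Lipschitz there. One of these must change by at least $\delta$ between consecutive jumps of follower $i$, so jumps do not accumulate. It remains to consider $t\ge T_p$, when the estimates are exact.

*Step 2: energy.* Drop the subscripts $i$ and $i0$. Put $e=hq$ and $\rho=\|hQ-\mathbf 1\|$, and define $\tilde e,\tilde\rho$ likewise from $\tilde h\tilde Q$. During flows,
$$\tfrac12(1-\delta)\rho^2\le\|e\|^2\le\rho^2,\qquad\frac d{dt}\frac{\rho^{2\nu}}{\nu}=\omega^T\kappa_\alpha(hQ).$$
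Under (11), $\dot{\tilde Q}=\frac12\tilde Q\circ(\omega-k_q\kappa_\nu(\tilde h\tilde Q))$. The same relations therefore hold for $\tilde e,\tilde\rho$, with this velocity in place of $\omega$.

Let $M=\rho^\nu$. Set $(\chi,N)=(0,\|\omega\|)$ under (10) and $(\chi,N)=(1,\tilde\rho^\nu)$ under (11). The energy
$$V=\tfrac12\omega^TJ\omega+\frac{k_p}{\nu}M^2+\chi\frac{k_d}{\nu}N^2$$
is comparable to $\|\omega\|^2+M^2+N^2$. By (2), its derivative in the two cases is
$$-k_d\omega^T\operatorname{sat}_{\alpha/\nu}(\omega)\qquad\text{or}\qquad-k_dk_q\tilde\rho^{\alpha+\nu-2}\|\tilde e\|^2.$$
A jump lowers $\rho^2$ or $\tilde\rho^2$ from at least $2+2\delta$ to at most $2-2\delta$ and increases neither. Thus $V$ never increases and drops by at least a fixed amount at each jump. This proves stability and boundedness, and bounds the number of jumps.

*Step 3: finite time.* Below, $c,C>0$ depend only on the parameters and a bound for $V(T_p)$. In both cases $\dot V\le-cN^{1+\alpha/\nu}$, and the $k_d$ term of the torque is $O(N^{\alpha/\nu})$. Note that $\rho=M^{1/\nu}\le CM$ and $1/\nu+\alpha/\nu=2$. With $m=(1+1/\nu)/2>1$, equation (2) and Young's inequality give
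$$\frac d{dt}V^m\le-cN^2,$$
$$\frac d{dt}\,e^TJ\omega\le-cM^2+C\big(\|\omega\|^2+M\|\omega\|+M^{1/\nu}N^{\alpha/\nu}\big)\le-cM^2+C(\|\omega\|^2+N^2).$$
Under (11), we also have $\dot{\tilde e}=\frac12\omega+O(N)$ and $\|\tilde e\|\le N^{1/\nu}\le CN$, so
$$-\frac d{dt}\,\tilde e^TJ\omega\le-c\|\omega\|^2+CN^2+CN^{1/\nu}M^{\alpha/\nu}.$$

Set $W=K_2V^m+e^TJ\omega-\chi K_1\tilde e^TJ\omega$. Both cross terms are $O(V^m)$. If $\chi=1$, first choose $K_1$ large enough to dominate the positive $\|\omega\|^2$ term. Then use Young's inequality to bound the mixed term by a small multiple of $M^2$ plus a multiple of $N^2$. In either case, a sufficiently large $K_2$ now gives
$$cV^m\le W\le CV^m,\qquad\dot W\le-cV\le-cW^{1/m}.$$
Since $m>1$, flow intervals on which $V>0$ have uniformly bounded length. Their number is bounded by Step 2. Hence $V$ reaches zero in uniformly bounded time and stays there. ∎
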